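# On the Optimal Value Function of a Cubic Program over a Polytope of Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem $\min\{F(x,\theta): Ax\ge b+B\theta\}$, where $A$ is fixed and $F$ is a polynomial of total degree at most three in $(x,\theta)$. It includes the nonconvex quadratic program in which the Hessian, the linear term and the right-hand side are all perturbed. On every polytope of parameters where the optimal value is finite, we prove that solutions can be chosen in one bounded set and that the optimal value is Lipschitz and directionally differentiable. The solution map is upper Hölder there, and upper Lipschitz in the quadratic case. No convexity, Slater condition or boundedness of the solution sets is assumed. The Lipschitz property of the optimal value can fail in degree four, under perturbation of $A$, and on every compact convex parameter set other than a polytope. The main tool is a compactness theorem for finitely many cubics bounded below on a polyhedron. Its proof also shows that gradient projection with a sufficiently small constant step converges on every linearly constrained cubic program that is bounded below.

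**Mathematics Subject Classification:** 90C31; 90C20; 90C23; 90C26

**Key words:** Cubic programming, Directional differentiability, Error bound, Lipschitz continuity, Nonconvex quadratic programming, Optimal value function

## 1. Introduction

This paper deals with the parametric program

$$\text{minimize } F(x,\theta)\quad\text{subject to } x\in\Delta(\theta):=\{x\in R^n: Ax\ge b+B\theta\},\tag{1.1}$$

where $A,B,b$ are given, $\theta\in R^p$, and $F$ is a polynomial of total degree at most three in $(x,\theta)$. We write $\varphi(\theta)$ for the optimal value, equal to $+\infty$ if $\Delta(\theta)=\emptyset$, and $\mathrm{Sol}(\theta)$ for the set of global solutions. Put

$$W=\{\theta:-\infty<\varphi(\theta)<+\infty\}.$$

The leading special case is the quadratic program (QP) with

$$F(x,\theta)=\tfrac12x^TD(\theta)x+c(\theta)^Tx,\tag{1.2}$$

where $D(\cdot)$ and $c(\cdot)$ are affine. Here $\theta$ may consist of all the data except $A$.

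For constant $D$ there is a stability theory that needs no regularity assumption. Klatte [14] showed that $W$ is a finite union of polyhedra, that $\varphi$ is Lipschitz on bounded subsets of $W$, and that $\mathrm{Sol}$ is upper Lipschitz. Lee, Tam and Yen [18] proved directional differentiability of $\varphi$ throughout $W$. These proofs use the polyhedral structure of the Karush–Kuhn–Tucker (KKT) system, which is lost when $D$ varies. The recent extension [16] also keeps $D$ fixed.

Klatte's Lipschitz theorem is in fact false for variable $D$. The value of $\min\{\frac12dx^2+cx:x\ge0\}$ is $-c^2/(2d)$ for $c<0<d$, and this is unbounded near the origin. Results for larger classes of perturbations, such as those of Tam [24, 25] and Hieu [11], therefore involve regularity of the objective on the recession cone. They leave aside the degenerate problems, for instance those with unbounded solution sets, that [14, 18] cover.

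Our aim is to show that regularity can be dropped once bounded subsets of $W$ are replaced by *polytopes contained in $W$*. On each such polytope, the optimal value of (1.1) is Lipschitz and has finite directional derivatives (Theorems 4.1 and 4.2). The solution map is upper Hölder, and upper Lipschitz in case (1.2), even if its values are unbounded (Theorem 5.2). Among compact convex parameter sets, polytopes are the only ones for which the Lipschitz theorem holds (Theorem 7.1).

The underlying result is Theorem 3.1: *if finitely many cubics are bounded below on a polyhedron, every feasible point can be replaced by a feasible point in a fixed ball without increasing any of them.* For one cubic this gives the existence theorem of Andronov, Belousov and Shironin [2]; see Klatte [15] for a detailed proof and related continuity arguments. For squares of affine functions it gives the theorem of Dikin [7], Stewart [23] and Todd [26] that weighted least-squares solutions are bounded independently of the weights (see also [9]). We know of no earlier uniform bound of this kind for general nonconvex quadratics or cubics.

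Section 2 contains the lemmas and Section 3 the compactness theorem. The optimal value and the solution map are treated in Sections 4 and 5. Section 6 concerns gradient projection, and Section 7 shows that the hypotheses are sharp.

## 2. Auxiliary Results

Throughout, $P=\{z\in R^N:Gz\ge h\}$ is nonempty, $G_l$ is the $l$-th row of $G$, and $0^+P=\{v:Gv\ge0\}$. Norms are Euclidean. Recall that $P$ is the sum of a polytope and $0^+P$, and that an affine function bounded below on $P$ attains its minimum. By Hoffman's bound [12],

$$\operatorname{dist}(z,P)\le\kappa\max_l\,(h_l-G_lz)^+\qquad(z\in R^N),$$

where $\kappa$ depends only on $G$.

A *cubic* is a polynomial of degree at most three. It is *ray-bounded on $P$* if it is bounded below on each half-line contained in $P$. For a cubic $f$ with homogeneous third-degree part $f_3$, and a fixed vector $v$, write

$$f(z+sv)=f(z)+s\beta(z)+s^2\alpha(z)+s^3\gamma.\tag{2.1}$$

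Here $\beta(z)=\nabla f(z)^Tv$ is quadratic, $\alpha(z)=\frac12v^T\nabla^2f(z)v$ is affine, and $\gamma=f_3(v)$. Differentiation in $s$ gives

$$\beta(z+sv)=\beta(z)+2s\alpha(z)+3s^2\gamma,\qquad \alpha(z+sv)=\alpha(z)+3s\gamma.\tag{2.2}$$

A sequence $z_k$ *escapes in direction $v$* if $\|z_k\|\to\infty$ and $z_k/\|z_k\|\to v$.

**LEMMA 2.1.** *Let $z_k\in P$ escape in direction $v$. Then $v\in0^+P$, and for large $k$ every constraint active at $z_k$ satisfies $G_lv=0$. Moreover,*

$$z_k=y_k+s_kv,\qquad y_k\in P,\quad s_k\to\infty,\quad \|y_k\|=o(s_k).\tag{2.3}$$

*Proof.* The first two assertions follow on dividing $Gz_k-h$ by $\|z_k\|$. Put $e_k=z_k-\|z_k\|v$, so that $\|e_k\|=o(\|z_k\|)$, and let $y_k=e_k+M(1+\|e_k\|)v$. If $G_lv=0$, then $G_ly_k=G_lz_k\ge h_l$. The constraints with $G_lv>0$ hold at every $y_k$ when the constant $M$ is large enough. This gives (2.3). □

The next inequality is the main step.

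**LEMMA 2.2.** *Let the cubic $f$ be ray-bounded on $P$, and let $v\in0^+P$. Then $\gamma\ge0$. If $\gamma=0$, then $\alpha\ge0$ on $P$ and there is $C>0$ such that*

$$\beta(z)\ge-C\,\alpha(z)(1+\|z\|)\qquad(z\in P).\tag{2.4}$$

*Proof.* Ray-boundedness and (2.1) give $f_3\ge0$ on $0^+P$. When $\gamma=0$, they also give $\alpha\ge0$ on $P$ and $\beta\ge0$ on $P\cap\{\alpha=0\}$.

Assume $\gamma=0$. Let $\alpha_0=\min_P\alpha$ and $P_0=\{y\in P:\alpha(y)=\alpha_0\}$. We first show that, for some $C_0$,

$$\beta(y)\ge-C_0\,\alpha_0(1+\|y\|)\qquad(y\in P_0).\tag{2.5}$$

This has just been seen for $\alpha_0=0$, so let $\alpha_0>0$. Denote by $\beta_2$ the homogeneous quadratic part of $\beta$. The linear part of $\alpha$ vanishes at every $u\in0^+P_0$. Comparing terms of degree three in (2.1), we obtain

$$0\le f_3(u+sv)=f_3(u)+s\beta_2(u)\qquad(s\ge0).$$

Hence $\beta_2\ge0$ on $0^+P_0$. Write $y\in P_0$ as $y^0+u$, with $y^0$ in a fixed polytope and $u\in0^+P_0$. Then

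$$\beta(y)=\beta(y^0)+\nabla\beta(y^0)^Tu+\beta_2(u)\ge-C_1(1+\|y\|),$$

which proves (2.5).

For $z\in P$, Hoffman's bound gives $y\in P_0$ with $\|z-y\|\le\kappa\alpha(z)$. Since $\alpha$ is affine, $\|y\|=O(1+\|z\|)$. Thus $\|\nabla\beta\|\le C_2(1+\|z\|)$ on $[y,z]$, and

$$\beta(z)\ge\beta(y)-C_2\kappa\,\alpha(z)(1+\|z\|).$$

Now use (2.5) and $\alpha_0\le\alpha(z)$. □

Projection onto the face where an affine coefficient is least is also used, for an attainment problem, in [19, Lemma 4.2].

**LEMMA 2.3.** *Let the cubic $f$ be ray-bounded on $P$, and let $z_k\in P$ escape in direction $v$. For all large $k$ we have $\nabla f(z_k)^Tv\ge0$, and equality implies $\gamma=0$ and $\alpha(z_k)=0$.*

*Proof.* By (2.2) and (2.3),

$$\nabla f(z_k)^Tv=\beta(y_k)+2s_k\alpha(y_k)+3s_k^2\gamma.$$

If $\gamma>0$, this equals $(3\gamma+o(1))s_k^2$. If $\gamma=0$, then by (2.4) it is eventually at least $s_k\alpha(y_k)=s_k\alpha(z_k)\ge0$. □

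We also need two elementary facts.

**LEMMA 2.4.** *The set $S$ of global minimizers of a cubic $f$ on $P$ is a finite union of polyhedra. If $P$ is a cone and $f$ is homogeneous with minimum zero, these can be taken to be cones.*

*Proof.* For a face $E$ of $P$, let $S_E=S\cap\operatorname{ri}E$. If $y,z\in S_E$, then $t\mapsto f(y+t(z-y))$ has equal values and zero derivatives at $0$ and $1$, so it is constant. Thus $S_E$ is convex. A polynomial constant on a convex set is constant on its affine hull. Therefore $S$ is the union of the polyhedra $E\cap\operatorname{aff}S_E$. In the homogeneous case each nonempty $\operatorname{aff}S_E$ is a subspace. □

**LEMMA 2.5.** *Let $0\ne v\in0^+P$. There are finitely many hyperplanes $H$, each with $\dim(P\cap H)<\dim P$, such that every $z\in P$ with $v^Tz\ge0$ equals $z'+\sigma v$ with $\sigma\ge0$ and $z'$ in one of the sets $P\cap H$.*

*Proof.* Take the hyperplane $v^Tz=0$ and the hyperplanes $G_lz=h_l$ with $G_lv>0$. None is parallel to $v$, so none contains $P$. Move from $z$ in direction $-v$ until one of them is first met. □

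## 3. A Compactness Theorem

In this section $f_1,\dots,f_r$ are cubics that are ray-bounded on $P$. For a unit vector $v$, define the open set

$$U(v,\varepsilon)=\bigl\{z:\|z\|>1/\varepsilon,\ \bigl\|z/\|z\|-v\bigr\|<\varepsilon\bigr\}.$$

**PROPOSITION 3.1.** *For each unit vector $v$ there is $\varepsilon(v)\in(0,1)$ such that, at every $z\in P\cap U(v,\varepsilon(v))$,*

$$G_lv=0\ \text{ for all active } l,\qquad \nabla f_i(z)^Tv\ge0\ \text{ for all } i.\tag{3.1}$$

*Proof.* Otherwise a sequence of points of $P$ violating (3.1) escapes in direction $v$, contrary to Lemmas 2.1 and 2.3. □

**THEOREM 3.1.** *There is $R>0$ such that for every $z\in P$ some $y\in P$ satisfies*

$$\|y\|\le R,\qquad f_i(y)\le f_i(z)\quad(i=1,\dots,r).$$

*Proof.* Cover the unit sphere by finitely many open balls with unit centers $v_j$ and radii $\varepsilon_j=\varepsilon(v_j)$. Set $R=\max_j1/\varepsilon_j$. Given $z\in P$, let $y$ have least norm in the nonempty closed set

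$$\{y\in P:f_i(y)\le f_i(z)\text{ for all }i\}.\tag{3.2}$$

Suppose $\|y\|>R$. Then $y\in U(v_j,\varepsilon_j)$ for some $j$, and $v_j^Ty>0$. By (3.1), for small $s>0$ the point $y-sv_j$ stays in $P\cap U(v_j,\varepsilon_j)$, and each $f_i(y-sv_j)$ is nonincreasing in $s$. Hence $y-sv_j$ belongs to (3.2) and has smaller norm, a contradiction. □

The least-norm argument is classical [4, 5]. What Lemma 2.2 adds is a radius independent of the levels $f_i(z)$.

**COROLLARY 3.1.** *Every combination $\sum t_if_i$ with $t\ge0$ attains its minimum over $P$ at a point of norm at most $R$. Its minimum value is a Lipschitz function of $t\in R^r_+$.*

*Proof.* Each minimization can be restricted to the same compact set, on which all $f_i$ are bounded. □

In particular, a ray-bounded cubic is bounded below on $P$, as shown in [2]. For quadratics the radius has polynomial size.

**THEOREM 3.2.** *If the $f_i$ have degree at most two, and they and $G,h$ are rational with total encoding length $L$, then Theorem 3.1 holds with $R=2^{\mathrm{poly}(L)}$.*

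*Proof.* A solvable rational QP has a solution of polynomial size [27]. Subtracting the minimum values, we may assume $f_i\ge0$ on $P$. The quadratic forms $q_i(z,t)=t^2f_i(z/t)$ are then nonnegative on the cone

$$K=\{(z,t):Gz\ge th,\ t\ge0\}.$$

For vectors $w,w'\in R^{N+1}$, let $q_i[w,w']$ denote the associated symmetric bilinear form.

For a face $E$ of $K$, let $M_{i,E}$ be the kernel of this bilinear form restricted to $\operatorname{span}E$, and put $Z_i=\bigcup_EM_{i,E}$. The orthogonal projector onto $\operatorname{span}E$ is rational of polynomial size. Hence all nonzero eigenvalues of these restrictions have modulus at least some $\mu=2^{-\mathrm{poly}(L)}$, and each $M_{i,E}$ is defined by equations of polynomial size.

*Step 1.* We show, by induction on $j$, that a point $w$ in a face $E$ of dimension $j$ satisfies

$$q_i(w)\ge\mu\,4^{-j}\operatorname{dist}(w,Z_i)^2.\tag{3.3}$$

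This is clear if $q_i$ is positive semidefinite on $\operatorname{span}E$. Otherwise choose a unit $\xi\in\operatorname{span}E$ with $q_i(\xi)\le-\mu$. Neither $\xi$ nor $-\xi$ lies in $K$. So the line through $w$ in direction $\xi$ meets $E$ in a segment $[w_1,w_2]$ with endpoints in smaller faces. Label them so that $w=\lambda w_1+(1-\lambda)w_2$ with $\lambda\ge\frac12$. Then

$$q_i(w)=\lambda q_i(w_1)+(1-\lambda)q_i(w_2)-\lambda(1-\lambda)q_i(w_1-w_2)\ge\tfrac12q_i(w_1)+\mu\|w-w_1\|^2.$$

The induction hypothesis and the inequality $a^2+b^2\ge\frac12(a+b)^2$ give (3.3).

*Step 2.* Let $\mathcal H$ consist of the constraint hyperplanes of $K$ and the hyperplanes defining the spaces $M_{i,E}$. By Cramer's rule there is $\Gamma=2^{\mathrm{poly}(L)}$ such that the distance to any intersection of members of $\mathcal H$ is at most $\Gamma$ times the largest distance to those members. Choose $T=2^{\mathrm{poly}(L)}\ge2$ with

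$$\mu\,4^{-N-1}(T-1)^2>\max_i\|q_i\|.$$

Let $y$ have least norm in (3.2), and put $w=(y,1)$. Start with the subspace $M=\{t=0\}$, at distance $1$ from $w$. While some $H\in\mathcal H$ does not contain $M$ and satisfies $\operatorname{dist}(w,H)\le T\operatorname{dist}(w,M)$, replace $M$ by $M\cap H$. After at most $N$ steps this stops, with

$$1\le\delta:=\operatorname{dist}(w,M)\le(\Gamma T)^N,\qquad \operatorname{dist}(w,H)>T\delta\ \text{ if } H\in\mathcal H,\ H\not\supset M.\tag{3.4}$$

Let $v=(u,0)$ be the projection of $w$ onto $M$. By (3.4), $v\in K$ and the constraints active at $w$ vanish at $v$. Thus $y-su\in P$ for small $s>0$.

If $q_i(v)=0$, nonnegativity on $K$ gives $q_i[w,v]\ge0$. If $q_i(v)>0$, then each $M_{i,E}$ lies in a member of $\mathcal H$ that misses $v$. In that case (3.4) gives $\operatorname{dist}(v,Z_i)\ge(T-1)\delta$, and (3.3) yields

$$2q_i[w,v]=q_i(w)+q_i(v)-q_i(w-v)>0.$$

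In both cases $f_i(y-su)=q_i(w-sv)\le f_i(y)$ for small $s>0$. Since $y^Tu=\|u\|^2$, minimality of $\|y\|$ forces $u=0$. Hence $\|y\|\le\|w\|=\delta\le(\Gamma T)^N$. □

## 4. Lipschitz Continuity and Directional Differentiability

For a nonempty polytope $\Theta\subset W$, put

$$P_\Theta=\{(x,\theta):\theta\in\Theta,\ x\in\Delta(\theta)\}.$$

**THEOREM 4.1.** *Let $\Theta\subset W$ be a polytope, or a finite union of polytopes. There is $R$ such that $\mathrm{Sol}(\theta)$ contains a point of norm at most $R$ for every $\theta\in\Theta$. Moreover, $\varphi$ is Lipschitz on $\Theta$.*

*Proof.* For the first assertion it suffices to treat one polytope. Along any half-line in $P_\Theta$ the parameter is constant. So $F$ and the coordinate functions $\pm\theta_j$ are ray-bounded on $P_\Theta$. By Theorem 3.1, any $(x,\theta)\in P_\Theta$ can be replaced by $(x',\theta)\in P_\Theta$ with $\|x'\|\le R$ and $F(x',\theta)\le F(x,\theta)$. Compactness gives a solution in this ball.

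Let $x$ be such a solution for $\theta$, and let $\theta'\in\Theta$. Hoffman's bound provides $x'\in\Delta(\theta')$ with $\|x'-x\|\le\kappa\|\theta'-\theta\|$. All these points lie in one bounded set, on which $F$ is Lipschitz. Therefore

$$\varphi(\theta')\le F(x',\theta')\le\varphi(\theta)+C\|\theta'-\theta\|.$$

Interchange $\theta$ and $\theta'$ to finish. □

**REMARK 4.1.** KKT points cannot be bounded in this way. Take $F=\theta x_1x_2-x_2$ with $x_1\ge0$, $0\le x_2\le1$ and $\Theta=[0,1]$. For $\theta>0$, the KKT points of value zero are the points $(x_1,0)$ with $x_1\ge1/\theta$. Thus a whole KKT piece of the kind used in [14, 18] escapes to infinity.

For $x\in\mathrm{Sol}(\bar\theta)$, the multiplier set

$$\Lambda(x)=\{\lambda\ge0:A^T\lambda=\nabla_xF(x,\bar\theta),\ \lambda^T(Ax-b-B\bar\theta)=0\}$$

is nonempty because the constraints are linear. The next formula is known under a compactness assumption on the perturbed solutions [13]. Theorem 4.1 removes that assumption.

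**THEOREM 4.2.** *For every $\bar\theta\in W$ and $\eta\in R^p$, the directional derivative $\varphi'(\bar\theta;\eta)$ exists in $[-\infty,+\infty]$. It is finite exactly when $\bar\theta+t\eta\in W$ for all small $t>0$. In that case*

$$\varphi'(\bar\theta;\eta)=\min_{x\in\mathrm{Sol}(\bar\theta)}\ \max_{\lambda\in\Lambda(x)}\bigl[\nabla_\theta F(x,\bar\theta)^T\eta+\lambda^TB\eta\bigr].\tag{4.1}$$

*Proof.* The sets where $\varphi$ is $+\infty$, $-\infty$ or finite are semialgebraic by the Tarski–Seidenberg theorem [6]. Hence $\bar\theta+t\eta$ stays in one of them for small $t>0$. In the first two cases the derivative is $+\infty$ or $-\infty$. In the third, Theorem 4.1 applies to a segment $[\bar\theta,\bar\theta+\bar t\eta]$.

For $x\in\mathrm{Sol}(\bar\theta)$ with active set $I$, put $Y(x)=\{d:A_Id\ge(B\eta)_I\}$. This set contains $(x'-x)/\bar t$ for any $x'\in\Delta(\bar\theta+\bar t\eta)$. By linear programming duality, the inner maximum in (4.1) is finite and equals

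$$m(x)=\min_{d\in Y(x)}\bigl[\nabla_xF(x,\bar\theta)^Td+\nabla_\theta F(x,\bar\theta)^T\eta\bigr].$$

For $d\in Y(x)$ and small $t>0$, we have $x+td\in\Delta(\bar\theta+t\eta)$. So the upper limit of the difference quotient is at most $m(x)$.

Let $t_k\downarrow0$ realize the lower limit. By Theorem 4.1, after passing to a subsequence there are $x_k\in\mathrm{Sol}(\bar\theta+t_k\eta)$ converging to some $\bar x\in\mathrm{Sol}(\bar\theta)$. The vector $(x_k-\bar x)/t_k$ lies in $Y(\bar x)$. Decomposing $Y(\bar x)$ into a polytope and its recession cone gives

$$x_k=\bar x+u_k+t_kd_k,$$

with $d_k\in Y(\bar x)$ bounded and $u_k\in0^+Y(\bar x)$. As $u_k\to0$, the point $\bar x+u_k$ is eventually in $\Delta(\bar\theta)$. Consequently

$$\varphi(\bar\theta+t_k\eta)-\varphi(\bar\theta)\ge F(x_k,\bar\theta+t_k\eta)-F(\bar x+u_k,\bar\theta)\ge t_km(\bar x)+o(t_k).$$

The two estimates prove (4.1), with the minimum attained at $\bar x$. □

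When only the linear term of the objective varies, the effective domain is itself polyhedral. For quadratics this follows from Eaves' criterion [8].

**THEOREM 4.3.** *For any cubic $f$, the set*

$$W_f=\{c:f(z)+c^Tz\text{ is bounded below on }P\}$$

*is a convex polyhedron, possibly empty. The optimal value is Lipschitz in $c$ on every bounded subset of $W_f$.*

*Proof.* If $W_f\ne\emptyset$, add a linear term to $f$ so that $0\in W_f$. By Corollary 3.1, membership in $W_f$ can be tested on half-lines. On a half-line where $f$ has degree at least two, its leading coefficient is positive and $c$ is unrestricted. Hence $c\in W_f$ if and only if

$$(\nabla f(z)+c)^Tv\ge0\tag{4.2}$$

whenever $z\in P$, $v\in Z:=\{v\in0^+P:f_3(v)=0\}$ and $v^T\nabla^2f(z)v=0$.

For each nonempty face $E$ of $P$, fix $z_E\in\operatorname{ri}E$ and put $Z_E=\{v\in Z:v^T\nabla^2f(z_E)v=0\}$. For $v\in Z$, the affine function $z\mapsto v^T\nabla^2f(z)v$ is nonnegative on $P$. If it vanishes at a point of $\operatorname{ri}E$, it vanishes on $E$. So (4.2) is required precisely for $z\in E$ and $v\in Z_E$, as $E$ ranges over the faces.

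Two applications of Lemma 2.4 show that $Z$, and then $Z_E$, are finite unions of polyhedral cones. Since (4.2) is linear in $v$, it suffices to impose it on their generators. This leaves finitely many inequalities

$$c^Tv\ge-\inf_{z\in E}\nabla f(z)^Tv,$$

whose right-hand sides are finite because $0\in W_f$. Thus $W_f$ is a polyhedron. Each of its bounded subsets lies in a polytope contained in $W_f$, and Theorem 4.1 applies. □

## 5. Continuity of the Solution Map

Error bounds for general polynomial systems contain a factor that grows with $\|z\|$ [20]. For cubics bounded below, and small residuals, this factor is not needed.

**THEOREM 5.1.** *Let the cubics $f_1,\dots,f_r$ be bounded below on $P$. Put $\rho=\max\{0,f_1,\dots,f_r\}$ and $S=\{z\in P:\rho(z)=0\}$. If $\inf_P\rho=0$, then $S\neq\emptyset$ and there are $C,\delta,\tau>0$ such that*

$$\operatorname{dist}(z,S)\le C\rho(z)^\tau\qquad\text{for all }z\in P\text{ with }\rho(z)\le\delta.$$

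*Proof.* We prove the following claim for all such systems, by induction on $\dim P$: *if $z_k\in P$ and $\rho(z_k)\to0$, then along a subsequence there are points of $S$ whose distance to $z_k$ tends to zero.*

The claim is clear if $z_k$ has a bounded subsequence, and so also if $\dim P=0$. Otherwise assume that $z_k$ escapes in direction $v$, and use (2.3). Let $\alpha_i,\beta_i,\gamma_i$ be the coefficients (2.1) of $f_i$. Since $f_i(z_k)$ is bounded, $\gamma_i=0$. By (2.4), for large $k$,

$$f_i(z_k)\ge\inf\nolimits_Pf_i+\tfrac12s_k^2\alpha_i(y_k).$$

Thus $\alpha_i(y_k)=O(s_k^{-2})$. The nonnegative affine function $\sum\alpha_i$ therefore has minimum zero on $P$, and

$$Q=\{z\in P:\alpha_i(z)=0\text{ for all }i\}$$

is nonempty. By (2.1), (2.2) and Lemma 2.2, we have $v\in0^+Q$ and

$$f_i(z+sv)=f_i(z)+s\beta_i(z),\qquad\beta_i(z+sv)=\beta_i(z)\ge0\qquad(z\in Q).\tag{5.1}$$

Hoffman's bound gives $y_k'\in Q$ with $\|y_k'-y_k\|=O(s_k^{-2})$. Put $z_k'=y_k'+s_kv$. On $[y_k,y_k']$ we have $\nabla f_i=o(s_k^2)$ and $\nabla\beta_i=o(s_k)$. Hence

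$$f_i(z_k')-f_i(z_k)=f_i(y_k')-f_i(y_k)+s_k[\beta_i(y_k')-\beta_i(y_k)]-s_k^2\alpha_i(y_k)\le o(1).$$

So $\rho(z_k')\to0$. Also $s_k\beta_i(y_k')=f_i(z_k')-f_i(y_k')$ is bounded above, which gives $\beta_i(z_k')\to0$.

Apply Lemma 2.5 to $Q$. Along a subsequence, $z_k'=z_k''+\sigma_kv$, where $\sigma_k\ge0$ and $z_k''$ lies in a fixed polyhedron $Q'\subset Q$ of smaller dimension. By (5.1), the residual at $z_k''$ of the enlarged system

$$f_i\le0,\qquad\beta_i\le0\qquad(i=1,\dots,r)$$

tends to zero. All these functions are bounded below on $Q'$. By induction, along a further subsequence the enlarged system has solutions $w_k\in Q'$ with $\|w_k-z_k''\|\to0$. Then $w_k+\sigma_kv\in S$ by (5.1), and its distance to $z_k$ tends to zero. The claim is proved.

It follows that $S\ne\emptyset$ and that

$$\omega(t)=\sup\bigl\{\min(1,\operatorname{dist}(z,S)):z\in P,\ \rho(z)\le t\bigr\}$$

tends to zero as $t\downarrow0$. This function is semialgebraic, so its Puiseux expansion [6] gives $\omega(t)\le Ct^\tau<1$ for small $t>0$. □

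**THEOREM 5.2.** *Let $\Theta\subset W$ be a polytope and $\bar\theta\in\Theta$. There are $C,\delta,\tau>0$ such that*

$$\operatorname{dist}(x,\mathrm{Sol}(\bar\theta))\le C\|\theta-\bar\theta\|^\tau$$

*for all $\theta\in\Theta$ with $\|\theta-\bar\theta\|\le\delta$ and all $x\in\mathrm{Sol}(\theta)$. If $F$ has the form (1.2), one can take $\tau=1$.*

*Proof.* Apply Theorem 5.1 on $P_\Theta$ to $F-\varphi(\bar\theta)$ and $\pm(\theta_j-\bar\theta_j)$. By Theorem 4.1 these functions are bounded below, and the residual at $(x,\theta)$ is $O(\|\theta-\bar\theta\|)$ for $x\in\mathrm{Sol}(\theta)$. This proves the first assertion.

Now let $F$ have the form (1.2). We prove the following claim by induction on the dimension of a polyhedron $Q\subset P_\Theta$.

*If $z_k=(x_k,\theta_k)\in Q$, $x_k\in\mathrm{Sol}(\theta_k)$ and $\theta_k\to\bar\theta$, then along a subsequence there are $w_k\in\mathrm{Sol}(\bar\theta)$ with $(w_k,\bar\theta)\in Q$ and $\|x_k-w_k\|=O(\|\theta_k-\bar\theta\|)$.*

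For $Q=P_\Theta$ this excludes any sequence with $\operatorname{dist}(x_k,\mathrm{Sol}(\bar\theta))>k\|\theta_k-\bar\theta\|$, and so gives $\tau=1$.

*Case 1: a subsequence of $x_k$ converges.* Its limit lies in $\mathrm{Sol}(\bar\theta)$ by Theorem 4.1. Write the sections of $Q$ as $Q(\theta)=\{x:A'x\ge b'(\theta)\}$ with $b'$ affine. Since $x_k$ minimizes $F(\cdot,\theta_k)$ on $Q(\theta_k)$, it is a KKT point on this set for the QP with Hessian $D(\bar\theta)$ and linear term

$$c(\theta_k)+(D(\theta_k)-D(\bar\theta))x_k=c(\bar\theta)+O(\|\theta_k-\bar\theta\|).$$

With $D(\bar\theta)$ and $A'$ fixed, the graph of the KKT point map is a finite union of polyhedra. Such a map is locally upper Lipschitz at every point [22]. Hence $F(\cdot,\bar\theta)$ has KKT points $w_k$ on $Q(\bar\theta)$ with $\|x_k-w_k\|=O(\|\theta_k-\bar\theta\|)$.

A QP has finitely many KKT values, because two KKT points with the same active set have the same value. Since $F(w_k,\bar\theta)\to\varphi(\bar\theta)$, we get $w_k\in\mathrm{Sol}(\bar\theta)$ for large $k$.

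*Case 2: a subsequence of $z_k$ escapes in a direction $v=(u,0)$.* By Lemma 2.1, both $v$ and $-v$ are eventually feasible directions of $Q$ at $z_k$. Optimality gives $\nabla F(z_k)^Tv=0$. With the notation (2.1) for $F$, Lemma 2.3 yields

$$\gamma=0,\qquad\alpha(z_k)=\beta(z_k)=0.$$

Put $Q_0=Q\cap\{\alpha=0\}$. Then $v\in0^+Q_0$ and $\beta\ge0$ on $Q_0$. By Lemma 2.4, $Z=Q_0\cap\{\beta=0\}$ is a finite union of polyhedra. Along each line in direction $v$ through $Z$, the functions $F,\alpha,\beta$ are constant.

Apply Lemma 2.5 to $Q_0$. Along a subsequence, $z_k=(x_k',\theta_k)+\sigma_kv$, where $\sigma_k\ge0$ and $(x_k',\theta_k)$ lies in a fixed polyhedron $Q'\subset Z$ with $\dim Q'<\dim Q$. Moreover $x_k'\in\mathrm{Sol}(\theta_k)$. The induction hypothesis for $Q'$ supplies points $w_k'$ close to $x_k'$, and $w_k=w_k'+\sigma_ku$ has the required properties. □

For cubics, $\tau=1$ is not always possible. If $F=x^3-3\theta x$, $x\ge0$ and $\Theta=[0,1]$, the solution is $\sqrt\theta$.

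## 6. Gradient Projection

Proposition 3.1 also controls iterations in which the objective changes at every step. Let $\Pi_P$ be the projection onto $P$, and consider

$$z_{k+1}=\Pi_P\bigl(z_k-t_k\nabla g_k(z_k)\bigr),\qquad g_k\in\operatorname{conv}\{f_1,\dots,f_r\}.\tag{6.1}$$

Earlier results without compactness include convergence for a single QP [21] and boundedness of successive projections onto finitely many hyperplanes [1].

**THEOREM 6.1.** *Let the cubics $f_1,\dots,f_r$ be bounded below on $P$, and let $z_0\in P$.*

(i) *There are $\bar t>0$ and a polytope containing every sequence (6.1) that starts at $z_0$ and has $0\le t_k\le\bar t$. If the $f_i$ are quadratic, $\bar t$ can be chosen independently of $z_0$.*

(ii) *If $g_k=f_1$ and $t_k=t$ for all $k$, with $t>0$ sufficiently small depending on $z_0$, then $z_k$ converges to a KKT point of $f_1$ on $P$.*

*Proof.* (i) Cover the unit sphere by finitely many open balls with unit centers $v_j$ and radii $\varepsilon_j/2$, where $\varepsilon_j=\varepsilon(v_j)$. Put

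$$\varepsilon=\min_j\varepsilon_j,\qquad a_j=\frac{v_j}{1-\varepsilon_j^2/8},\qquad V(z)=\max_ja_j^Tz.$$

For $z\ne0$, the inequality $a_j^Tz>\|z\|$ is equivalent to $\|z/\|z\|-v_j\|<\varepsilon_j/2$. Hence $V(z)>\|z\|$. With $R=\max\{V(z_0),2/\varepsilon\}$, the set $\Omega=\{z\in P:V(z)\le R\}$ is a polytope containing $z_0$.

Choose $\bar t$ so that $\bar t\,\|\nabla f_i\|\le\varepsilon R/8$ on $\Omega$ for all $i$. For quadratics the gradients are $O(R)$ there, so $\bar t$ need not depend on $R$.

Suppose that $z_k\in\Omega$ but $V(z_{k+1})=a_j^Tz_{k+1}>R$. Then $\|z_{k+1}\|>7R/8$, and the direction of $z_{k+1}$ is within $\varepsilon_j/2$ of $v_j$. Since $\|z_{k+1}-z_k\|\le\varepsilon R/8$, we have $\|z_k\|>3R/4$, and the directions of the two points differ by at most

$$2\|z_{k+1}-z_k\|/\|z_{k+1}\|<\varepsilon/2.$$

Both points therefore lie in $U(v_j,\varepsilon_j)$. The projection satisfies

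$$z_{k+1}=z_k-t_k\nabla g_k(z_k)+G^T\lambda,$$

with $\lambda$ supported on the constraints active at $z_{k+1}$. By (3.1), $a_j^Tz_{k+1}\le a_j^Tz_k\le R$, a contradiction. So all iterates stay in $\Omega$.

(ii) Multiply $f_1$ by a compactly supported semialgebraic $C^2$ function equal to one near $\Omega$. For $t\le\bar t$ the iterates are unchanged, and the gradient now has a global Lipschitz constant $L_0$. By [3, Theorem 5.3], for a semialgebraic objective with $L_0$-Lipschitz gradient on a closed semialgebraic set, every bounded gradient projection sequence with constant step in $(0,1/L_0)$ converges to a critical point. □

## 7. Sharpness of the Assumptions

**THEOREM 7.1.** *A nonempty compact convex set $\Theta\subset R^p$ is a polytope if and only if $\varphi$ is Lipschitz on $\Theta$ for every QP (1.1)–(1.2) with $\Theta\subset W$.*

*Proof.* One direction is Theorem 4.1. For the converse, work in the affine hull of $\Theta$, so that $\operatorname{int}\Theta\neq\emptyset$. We first derive the following property.

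(F) *If $a,\ell$ are affine, $a\ge0$ on $\Theta$, and $\ell\ge0$ on $\Theta\cap\{a=0\}$, then $\ell+Ma\ge0$ on $\Theta$ for some $M\ge0$.*

This is clear for constant $a$. Otherwise $a>0$ on $\operatorname{int}\Theta$. The program

$$\min\{\tfrac12a(\theta)x^2+\ell(\theta)x:x\ge0\}$$

has finite value on $\Theta$. On the interior its solution is $x(\theta)=\max\{0,-\ell(\theta)/a(\theta)\}$, and

$$\nabla\varphi(\theta)=\tfrac12x(\theta)^2\nabla a+x(\theta)\nabla\ell.$$

As $\varphi$ is Lipschitz and $\nabla a\ne0$, the function $x(\theta)$ is bounded. This proves (F).

We show by induction on the dimension that a compact convex set with property (F) is a polytope. Dimension zero is trivial. For a unit vector $e$, let

$$a(\theta)=e^T\theta-\min_{\theta'\in\Theta}e^T\theta',\qquad E=\Theta\cap\{a=0\}.$$

The face $E$ inherits (F). Indeed, let $a'\ge0$ on $E$. By (F), for large $M$ the function $a'+Ma$ is nonnegative on $\Theta$ and has zero set $E\cap\{a'=0\}$ there. Apply (F) to this function and restrict to $E$. By induction, $E$ is a polytope.

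Now apply (F) to the finitely many inequalities defining $E$. With Hoffman's bound this gives $\operatorname{dist}(\theta,E)\le Ca(\theta)$ on $\Theta$. If $\|e'-e\|<1/C$, projecting a point of $\Theta\setminus E$ onto $E$ strictly decreases $e'^T\theta$. So all minimizers of $e'^T\theta$ on $\Theta$ lie in $E$. By compactness of the unit sphere, finitely many of the polytopes $E$ cover the boundary of $\Theta$, and $\Theta$ is their convex hull. □

The last part of this proof is close to Klee's characterizations of polyhedra [17]. The theorem parallels the result of Gale, Klee and Rockafellar [10] on semicontinuity of convex functions.

**EXAMPLE 7.1 (degree four).** Let $F=(\theta x-1)^2$, $x\in R$ and $\Theta=[0,1]$. Every problem is convex and solvable, but $\varphi(0)=1$ and $\varphi(\theta)=0$ for $\theta>0$. Theorem 4.3 also fails in degree four. For $f=(x_2-x_1^2)^2$ on $R^2$, the set $W_f=\{c:c_2>0\}\cup\{0\}$ is not closed.

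**EXAMPLE 7.2 (perturbation of $A$).** For $\theta\in[0,1]$, minimize $-x_1$ subject to $x_1\le1$ and $x_1\le\theta x_2$. The value is $0$ at $\theta=0$ and $-1$ for $\theta>0$.

## 8. Concluding Remarks

With the constraint matrix fixed, the Lipschitz and differentiability theorems for linearly perturbed QPs extend to perturbed Hessians and to cubic objectives on every polytope in the effective domain. The proofs rest on inequality (2.4), which takes the place of the polyhedral KKT structure.

Two quantitative questions are not settled here. Theorem 3.2 bounds $R$ only for quadratics on a fixed polyhedron, and we give no corresponding bound for cubics or for simultaneous perturbation of the Hessian and the right-hand side. We also do not determine the best exponent $\tau$ in Theorem 5.1.

## References

1. Aharoni, R., Duchet, P. and Wajnryb, B. (1984), Successive projections on hyperplanes, *J. Math. Anal. Appl.* 103, 134–138.
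2. Andronov, V.G., Belousov, E.G. and Shironin, V.M. (1982), On solvability of the problem of polynomial programming (in Russian), *Izv. Akad. Nauk SSSR, Tekhn. Kibernet.* 4, 194–197.
3. Attouch, H., Bolte, J. and Svaiter, B.F. (2013), Convergence of descent methods for semi-algebraic and tame problems, *Math. Program.* 137, 91–129.
4. Bertsekas, D.P. and Tseng, P. (2007), Set intersection theorems and existence of optimal solutions, *Math. Program.* 110, 287–314.
5. Blum, E. and Oettli, W. (1972), Direct proof of the existence theorem for quadratic programming, *Oper. Res.* 20, 165–167.
6. Bochnak, J., Coste, M. and Roy, M.-F. (1998), *Real Algebraic Geometry*, Springer, Berlin.
7. Dikin, I.I. (1974), On the speed of an iterative process (in Russian), *Upravlyaemye Sistemy* 12, 54–60.
8. Eaves, B.C. (1971), On quadratic programming, *Management Sci.* 17, 698–711.
9. Forsgren, A. and Sporre, G. (2001), On weighted linear least-squares problems related to interior methods for convex quadratic programming, *SIAM J. Matrix Anal. Appl.* 23, 42–56.
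10. Gale, D., Klee, V. and Rockafellar, R.T. (1968), Convex functions on convex polytopes, *Proc. Amer. Math. Soc.* 19, 867–873.
11. Hieu, V.T. (2018), On the solution existence and stability of polynomial optimization problems, arXiv:1808.06100.
12. Hoffman, A.J. (1952), On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* 49, 263–265.
13. Janin, R. (1984), Directional derivative of the marginal function in nonlinear programming, *Math. Program. Study* 21, 110–126.
14. Klatte, D. (1985), On the Lipschitz behavior of optimal solutions in parametric problems of quadratic optimization and linear complementarity, *Optimization* 16, 819–831.
15. Klatte, D. (2019), On a Frank–Wolfe type theorem in cubic optimization, *Optimization* 68, 539–547.
16. Klatte, D. (2025), Lipschitz stability for a class of parametric optimization problems with polyhedral feasible set mapping, preprint, Optimization Online.
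17. Klee, V. (1959), Some characterizations of convex polyhedra, *Acta Math.* 102, 79–107.
18. Lee, G.M., Tam, N.N. and Yen, N.D. (2005), On the optimal value function of a linearly perturbed quadratic program, *J. Global Optim.* 32, 119–134.
19. Lee, J.H., Li, X. and Pham, T.-S. (2026), An extension of the Frank–Wolfe theorem, arXiv:2612.08692.
20. Luo, X.-D. and Luo, Z.-Q. (1994), Extension of Hoffman's error bound to polynomial systems, *SIAM J. Optim.* 4, 383–392.
21. Luo, Z.-Q. and Tseng, P. (1992), Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem, *SIAM J. Optim.* 2, 43–54.
22. Robinson, S.M. (1981), Some continuity properties of polyhedral multifunctions, *Math. Program. Study* 14, 206–214.
23. Stewart, G.W. (1989), On scaled projections and pseudoinverses, *Linear Algebra Appl.* 112, 189–193.
24. Tam, N.N. (2001), Directional differentiability of the optimal value function in indefinite quadratic programming, *Acta Math. Vietnam.* 26, 377–394.
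25. Tam, N.N. (2002), Continuity of the optimal value function in indefinite quadratic programming, *J. Global Optim.* 23, 43–61.
26. Todd, M.J. (1990), A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm, *Oper. Res.* 38, 1006–1018.
27. Vavasis, S.A. (1990), Quadratic programming is in NP, *Inform. Process. Lett.* 36, 73–77.
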